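\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}

\newcommand{\sH}{\mathsf{H}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Adj}{\mathit{Adj}}
\newcommand{\NE}{\mathit{NE}}
\newcommand{\pu}{\mathrm{p}}
\newcommand{\mi}{\mathrm{m}}

\begin{document}

\title{Functional Dependence in Pure and Mixed Equilibria\\ of Finite Games on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harjes and Naumov axiomatized functional dependence in the pure Nash equilibria of finite games over a finite undirected graph. We prove that their system is also sound and complete for mixed equilibria, and that polymatrix games suffice in both cases. For pure equilibria, an unprovable formula with $k$ positive atoms has a countermodel with at most $k+1$ strategies per player, and this bound is optimal. For zero-sum polymatrix games and for potential games the system is in general incomplete. We extend it to a sound and complete system for each of these classes, again for both kinds of equilibria.
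\end{abstract}

\section{Introduction}

\noindent{\bf Pure and Mixed Dependence.}
Suppose that players $a$ and $c$ each choose 0 or 1, while player $b$ either passes or raises an alarm. The pay-offs are in the upper half of Table~\ref{games}. An alarm is profitable exactly when $a$ and $c$ disagree, and it hurts whoever has chosen 1. The pure Nash equilibria are $(0,\mathit{pass},0)$ and $(1,\mathit{pass},1)$. In them the strategy of $a$ determines that of $c$, which is written $a\rhd c$. The strategy of $b$ is constant, which is written $\varnothing\rhd b$, but that of $c$ is not. Thus the game refutes the formula
\begin{equation}\label{theta}
\varnothing\rhd b\to(a\rhd c\to\varnothing\rhd c).
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{ll|c|c|c|c}
 & & $(0,0)$ & $(0,1)$ & $(1,0)$ & $(1,1)$\\ \hline
Alarm game & {\em pass} & $0,0,0$ & $0,0,0$ & $0,0,0$ & $0,0,0$\\
 & {\em alarm} & $0,-1,0$ & $0,1,-1$ & $-1,1,0$ & $-1,-1,-1$\\ \hline
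Balance game & $+$ & $0,0,0$ & $0,-1,1$ & $-1,1,0$ & $-1,0,1$\\
 & $-$ & $0,0,0$ & $0,1,-1$ & $1,-1,0$ & $1,0,-1$
\end{tabular}
\caption{Pay-offs of $a,b,c$. Player $b$ picks the row; the choices of $a$ and $c$ give the column.}\label{games}
\end{table}

The dependence disappears once the players may randomize. If $a$ plays 0 and $c$ plays 1 with any probability up to $1/2$, then $b$ is content to pass. To refute (\ref{theta}) for mixed equilibria, one can use the balance game in the lower half of the table. Its equilibria are the profiles in which $b$ tosses a fair coin while $a$ and $c$ play 1 with the same, arbitrary, probability. This game has no pure equilibrium. Proposition~\ref{nopure} will show that this is unavoidable for games with the same pattern of interaction.

\vspace{2mm}
\noindent{\bf Dependency Graphs.}
In both games, $a$ and $c$ interact only with $b$. Such restrictions are recorded by a dependency graph~\cite{kls}, here the path $a-b-c$. Harjes and Naumov~\cite{hn,hnfull} determined which formulas hold for the pure equilibria of every finite game over a given graph. They are the theorems of a system, called $\sH$ below, made of Armstrong's axioms~\cite{a74} and a Contiguity axiom. Their countermodels remove unwanted profiles by starting a game of Matching Pennies, which has no pure equilibrium but does have a mixed one. On a graph with vertex set $V$, these countermodels give every non-isolated player at least $3^{2^{|V|}}$ strategies.

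We prove that $\sH$ is sound and complete for mixed equilibria as well, and that for either kind of equilibrium it is already complete for polymatrix games. We also find the logics of two subclasses for which $\sH$ is in general too weak. For instance, formula (\ref{theta}) holds in every potential game over the path. Each row below is a soundness and completeness theorem for finite games over an arbitrary finite undirected graph.

\begin{center}
\begin{tabular}{l|l|c|c}
Games & Equilibria & System & Strategies per player\\ \hline
all & pure & $\sH$ & $k+1$\\
polymatrix & pure & $\sH$ & $k+2$\\
all, or polymatrix & mixed & $\sH$ & $3(k+1)(\Delta+1)$\\
zero-sum polymatrix & pure, or mixed & $\sZ$ & $3(k+1)(\Delta+1)$\\
potential, or network coordination & pure, or mixed & $\sP$ & $3(k+1)(\Delta+1)$
\end{tabular}
\end{center}

The last column is an upper bound for a countermodel, where $k$ counts the atoms that occur positively in the formula and $\Delta$ is the maximum degree. The first row without its bound is the theorem of Harjes and Naumov. The bound in that row is attained on every connected graph with at least $k$ vertices. System $\sZ$ adds one axiom scheme to $\sH$, and $\sP$ adds two. It follows that, in each class listed, the same formulas are valid for pure and for mixed equilibria.

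Functional dependence has also been axiomatized for secrets on hypergraphs by More and Naumov~\cite{mn}, and for pure equilibria of cellular games by Harjes and Naumov~\cite{hncell}. Naumov and Protzman~\cite{np} treated interchangeability in the latter setting. Zero-sum polymatrix games were studied by Cai, Candogan, Daskalakis, and Papadimitriou~\cite{ccdp}, and potential games~\cite{ms} on graphs by Babichenko and Tamuz~\cite{bt}. Our construction for mixed equilibria borrows two ideas from Daskalakis, Goldberg, and Papadimitriou~\cite{dgp}: an intermediary can copy a probability from one player to another, and one player can act for many agents. Here, however, no player or edge may be added, and an intermediary's own mixed strategy must reveal nothing about the value that it copies.

\section{Syntax and Semantics}

Fix a finite simple undirected graph $\Gamma=(V,E)$ of maximum degree $\Delta$. We keep the notation of~\cite{hn}. The set of neighbors of $v$ is $\Adj(v)$, and $\Adj^+(v)=\Adj(v)\cup\{v\}$. The border $\cB(U)$ consists of the vertices of $U$ with a neighbor outside $U$. A cut is a partition of $V$ into two sets. A comma between sets denotes their union.

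\begin{definition}
Formulas are built by $\to$ from $\bot$ and atoms $A\rhd B$, where $A,B\subseteq V$. An occurrence of a subformula is positive if it lies in the antecedents of an even number of implications, and negative otherwise. The number of distinct atoms that occur positively in $\phi$ is $k(\phi)$.
\end{definition}

The connectives $\neg,\wedge,\vee$ are the usual abbreviations.

\begin{definition}
A game over $\Gamma$ gives each player $v\in V$ a finite nonempty set $S_v$ of strategies and a real pay-off $\pi_v(s)$ that depends only on the strategies $s_w$ with $w\in\Adj^+(v)$. It is
\begin{enumerate}
\item polymatrix if each pay-off has the form $\pi_v(s)=c_v(s_v)+\sum_{w\in\Adj(v)}c_{vw}(s_v,s_w)$;
\item zero-sum if $\sum_v\pi_v(s)=0$ for all $s$;
\item a potential game if there is a function $\Psi$ such that $\pi_v(s)-\pi_v(s')=\Psi(s)-\Psi(s')$ whenever $s$ and $s'$ differ only at $v$;
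\item a network coordination game if it is polymatrix with $c_v=0$ and $c_{vw}(s_v,s_w)=c_{wv}(s_w,s_v)$.
\end{enumerate}
\end{definition}

A network coordination game is a potential game, with $\Psi$ the sum of the edge pay-offs.

A {\em profile} $x$ assigns to each player $v$ a probability distribution $x_v$ on $S_v$, and the players randomize independently. The profile is {\em pure} if all $x_v$ are point masses. A strategy is {\em used} if it has positive probability. Let $g_v(x)$ be the vector of expected pay-offs of the strategies of $v$ against $x$. It depends only on the restriction of $x$ to $\Adj(v)$. A distribution $y_v$ is a {\em best response} to $x$ if it maximizes $y_v\cdot g_v(x)$. A profile $x$ is an {\em equilibrium} if each $x_v$ is a best response to $x$. We write $\NE_\mi(G)$ for the set of all equilibria of $G$ and $\NE_\pu(G)$ for the set of pure ones. We will often use the following {\em locality} property: a profile that coincides with some equilibrium on each set $\Adj^+(v)$ is an equilibrium.

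\begin{definition}
Let $\sigma\in\{\pu,\mi\}$. Then $G\vDash_\sigma A\rhd B$ means that any two members of $\NE_\sigma(G)$ that agree on $A$ also agree on $B$. The symbols $\bot$ and $\to$ are interpreted classically.
\end{definition}

For $\sigma=\pu$ this is the semantics of~\cite{hn}. The new axioms need two more notions.

\begin{definition}
Let $\cF$ be a family of subsets of $V$. Two vertices are $\cF$-linked if some member of $\cF$ contains both. The $\cF$-components of a set $W$ are the connected components of the graph of links on $W$, and $W$ is $\cF$-connected if it has exactly one. The set $\partial_\cF W$ consists of the vertices outside $W$ that are $\cF$-linked to a vertex of $W$.
\end{definition}

We use the families
$$\cN=\{\Adj^+(v)\mid v\in V\},\qquad \cO=\{\Adj(v)\mid v\in V\},\qquad \cN_Q=\{N\in\cN\mid N\cap Q\neq\varnothing\}.$$
Two vertices are $\cN$-linked if they are at distance at most two, and $\cO$-linked if they have a common neighbor.

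\begin{definition}
For $K\subseteq V$, let $I(K)=\{v\notin K\mid\Adj(v)\subseteq K\}$ and $R(K)=V\setminus(K\cup I(K))$. A $K$-cluster is an $\cN$-component of $R(K)$.
\end{definition}

Every vertex of $R(K)$ has a neighbor in $R(K)$ and none in $I(K)$. If $Q$ is a $K$-cluster, then
\begin{equation}\label{scope}
N\subseteq K\cup I(K)\cup Q\quad\mbox{for each }N\in\cN_Q.
\end{equation}

\section{Axioms}

System $\sH$ of Harjes and Naumov has the following axioms.
\begin{enumerate}
\item Reflexivity: $A\rhd B$ for $B\subseteq A$.
\item Augmentation: $A\rhd B\to A,C\rhd B,C$.
\item Transitivity: $A\rhd B\to(B\rhd C\to A\rhd C)$.
\item Contiguity: $A,B\rhd C\to\cB(U),\cB(W),B\rhd C$ for a cut $(U,W)$ with $A\subseteq U$ and $C\subseteq W$.
\end{enumerate}
System $\sZ$ consists of $\sH$ and
\begin{enumerate}\setcounter{enumi}{4}
\item Exchange: $(V\setminus W)\rhd w\to\partial_\cO W\rhd w$ for $w\in W$.
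\end{enumerate}
System $\sP$ consists of $\sH$ and
\begin{enumerate}\setcounter{enumi}{5}
\item Reset: $\varnothing\rhd K\to((V\setminus Q)\rhd w\to\varnothing\rhd w)$, where either $Q$ is a $K$-cluster containing $w$, or $Q=\{w\}\subseteq I(K)$.
\item Cluster Contiguity: $\varnothing\rhd K\to((V\setminus W)\rhd w\to\partial_{\cN_Q}W\rhd w)$, where $Q$ is a $K$-cluster and $w\in W\cap Q$.
\end{enumerate}
Each system also contains the propositional tautologies and the Modus Ponens rule. Provability is written $\vdash_\sH$, $\vdash_\sZ$, or $\vdash_\sP$. Axioms 1--3 allow one to enlarge the left side of an atom, to shrink its right side, and to combine $A\rhd B$ and $A\rhd C$ into $A\rhd B,C$. We do so without comment.

\begin{lemma}\label{boundary}
$\vdash_\sH(V\setminus W)\rhd w\to\partial_\cN W\rhd w$ for each $w\in W\subseteq V$.
\end{lemma}
\begin{proof}
Let $W'=\bigcup_{v\in W}\Adj^+(v)$ and $U=V\setminus W'$. If $U$ is empty, then $\partial_\cN W=V\setminus W$. Otherwise, apply Contiguity to the cut $(U,W')$ with $A=U$, $B=W'\setminus W$, and $C=\{w\}$. The sets $\cB(U)$, $\cB(W')$, and $B$ all lie in $\partial_\cN W$.
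\end{proof}

\section{Examples}

We illustrate each new axiom by one derivation.

\begin{proposition}
$\vdash_\sZ a\rhd b\to\varnothing\rhd b$ over the path $a-b-c$.
\end{proposition}
\begin{proof}
From $a\rhd b$ we get $a,c\rhd b$. Since $\partial_\cO\{b\}=\varnothing$, Exchange gives $\varnothing\rhd b$.
\end{proof}

\begin{proposition}
$\vdash_\sP\varnothing\rhd b\to(a\rhd c\to\varnothing\rhd c)$ over the path $a-b-c$.
\end{proposition}
\begin{proof}
From $a\rhd c$ we get $a,b\rhd c$. Apply Reset with $K=\{b\}$ and $Q=\{c\}$.
\end{proof}

\begin{proposition}
$\vdash_\sP\varnothing\rhd c,e\to(a,f\rhd b\to a\rhd b)$ over the path $a-b-c-d-e-f$.
\end{proposition}
\begin{proof}
Let $K=\{c,e\}$ and $W=\{b,d\}$. The only $K$-cluster is $Q=\{a,b\}$, and $\partial_{\cN_Q}W=\{a,c\}$. Under the two assumptions, Cluster Contiguity gives $a,c\rhd b$. Together with $\varnothing\rhd c$, this yields $a\rhd b$.
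\end{proof}

The last example explains why $\sH$ needs separate countermodels for the two semantics.

\begin{proposition}\label{nopure}
If formula (\ref{theta}) is false for the mixed equilibria of a game $G$ over the path $a-b-c$, then $G$ has no pure equilibrium.
\end{proposition}
\begin{proof}
Suppose that $G$ has one. Since $G\vDash_\mi\varnothing\rhd b$, player $b$ plays the same pure strategy $\beta$ in all equilibria. We claim that in some equilibrium $\beta$ is the only best response of $b$. This is clear if $S_b=\{\beta\}$. Otherwise, restrict $b$ to the polytope of distributions with $x_b(\beta)\le1-\eta$, for a small $\eta>0$. Nash's theorem~\cite{nash}, with the vertices of this polytope as strategies, gives an equilibrium $x$ of the restricted game. If a pure strategy other than $\beta$ were a best response to $x$ in $G$, then the restriction would cost $b$ nothing, and $x$ would be an equilibrium of $G$ with $x_b\ne\beta$. So $\beta$ is the only best response, and $x_b(\beta)=1-\eta$. For small $\eta$, all best responses of $a$ and $c$ to such an $x_b$ are best responses to $\beta$. Hence $(x_a,\beta,x_c)$ is the claimed equilibrium.

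This profile remains an equilibrium when $x_c$ is moved slightly towards any other best response to $\beta$. Since $G\vDash_\mi a\rhd c$, there is no other best response. Therefore $G\vDash_\mi\varnothing\rhd c$, a contradiction.
\end{proof}

\section{Soundness}

\begin{theorem}\label{sound}
Under both $\vDash_\pu$ and $\vDash_\mi$, the theorems of $\sH$ hold in all games over $\Gamma$, those of $\sZ$ in all zero-sum polymatrix games over $\Gamma$, and those of $\sP$ in all potential games over $\Gamma$.
\end{theorem}

Fix $\sigma\in\{\pu,\mi\}$. Axioms 1--3 hold for any set of profiles~\cite{a74}, and the others are treated one at a time. The profiles that we splice together are pure whenever their ingredients are, so each argument covers both values of $\sigma$. The first argument is that of~\cite{hn}.

\begin{lemma}[contiguity]
The Contiguity axiom holds in every game over $\Gamma$.
\end{lemma}
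\begin{proof}
Let $G\vDash_\sigma A,B\rhd C$, and let $x,y\in\NE_\sigma(G)$ agree on $\cB(U),\cB(W),B$. Let $z$ equal $x$ on $U$ and $y$ on $W$. On $\Adj^+(v)$ it coincides with $x$ if $v\in U$ and with $y$ if $v\in W$. By locality, $z\in\NE_\sigma(G)$. It agrees with $x$ on $A,B$, and hence on $C$, where it equals $y$.
\end{proof}

Call a game {\em skew} if $\sum_v(x_v-y_v)\cdot(g_v(x)-g_v(y))=0$ for all profiles $x,y$. In a polymatrix game, the vectors $g_v$ together form an affine map $g(x)=\Lambda x+\lambda$, and this sum is $(x-y)\cdot\Lambda(x-y)$. So the game is skew if $\Lambda$ is skew-symmetric. It is also skew if it is zero-sum, because $z\cdot g(z)$ then vanishes for $z=y+\tau(x-y)$, $0\le\tau\le1$, and the sum is the coefficient of $\tau^2$.

The next lemma is a form of the standard description of the solutions of a monotone linear complementarity problem~\cite[Chapter~3]{cps}. It will also be used for completeness.

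\begin{lemma}\label{skew}
Let $e$ be an equilibrium of a skew game. A profile $x$ is an equilibrium if and only if, for each $v$, $x_v$ is a best response to $e$ and $e_v$ is a best response to $x$.
\end{lemma}
\begin{proof}
Since the game is skew,
$$\sum_v(x_v-e_v)\cdot g_v(x)=\sum_v(x_v-e_v)\cdot g_v(e).$$
The terms on the right are nonpositive. If $x$ is an equilibrium, those on the left are nonnegative. Then all terms vanish, which gives both conditions. Conversely, the conditions make the terms on the right zero and those on the left nonpositive. So the latter vanish, and $x_v$ does as well against $x$ as the best response $e_v$.
\end{proof}

\begin{lemma}[exchange]
The Exchange axiom holds in every zero-sum polymatrix game over $\Gamma$.
\end{lemma}
\begin{proof}
Let $G\vDash_\sigma(V\setminus W)\rhd w$, and let $x,y\in\NE_\sigma(G)$ agree on $\partial_\cO W$. Let $z$ equal $y$ on $W$ and $x$ elsewhere. We use Lemma~\ref{skew} with $e=x$. Each $z_v$ is $x_v$ or $y_v$, so it is a best response to $e$. Each set $\Adj(v)$ either misses $W$ or lies in $W\cup\partial_\cO W$. Thus $g_v(z)$ is $g_v(x)$ or $g_v(y)$, and $e_v$ is a best response to $z$. Hence $z\in\NE_\sigma(G)$. It agrees with $x$ outside $W$, so $x_w=z_w=y_w$.
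\end{proof}

For the last two axioms, let $G$ be a potential game with $G\vDash_\sigma\varnothing\rhd K$, and put $I=I(K)$. Let $m$ be a pure profile maximizing $\Psi$. It also maximizes the expected potential, and every profile that does so is an equilibrium. Thus each $x\in\NE_\sigma(G)$ agrees with $m$ on $K$. It follows that $x_v$ is a best response to $m$ for each $v\in I$.

A {\em summit} is a profile that equals $m$ outside $I$ and assigns to each $v\in I$ a best response to $m$. One can pass from $m$ to a summit by changing the players of $I$ one at a time. Their neighbors lie in $K$ and do not move, so no step changes the expected pay-off of the moving player, or the expected potential. Hence every summit is an equilibrium.

\begin{lemma}[reset]
The Reset axiom holds in every potential game over $\Gamma$.
\end{lemma}
\begin{proof}
In the setting above, let $G\vDash_\sigma(V\setminus Q)\rhd w$ and $x\in\NE_\sigma(G)$. It suffices to show that $x_w=m_w$. If $Q=\{w\}\subseteq I$, then replacing $m_w$ by $x_w$ gives a summit that agrees with $m$ outside $Q$, and the claim follows. If $Q$ is a cluster, let $z$ equal $m$ on $Q$ and $x$ elsewhere. By (\ref{scope}), $z$ coincides with a summit on each member of $\cN_Q$. On the other members of $\cN$ it coincides with $x$. So $z\in\NE_\sigma(G)$, and $x_w=z_w=m_w$.
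\end{proof}

\begin{lemma}[cluster contiguity]
The Cluster Contiguity axiom holds in every potential game over $\Gamma$.
\end{lemma}
\begin{proof}
In the same setting, let $G\vDash_\sigma(V\setminus W)\rhd w$, and let $x,y\in\NE_\sigma(G)$ agree on $\partial_{\cN_Q}W$. Let $x'$ equal $x$ on $Q\cup I$ and $m$ elsewhere. Let $z$ equal $y$ on $W\cap(Q\cup I)$ and $x'$ elsewhere.

On a member of $\cN$ that misses $Q$, both $x'$ and $z$ coincide with summits. Consider $N\in\cN_Q$, and recall (\ref{scope}) and that $x,y,m$ agree on $K$. On $N$, profile $x'$ coincides with $x$. So does $z$ if $N$ misses $W$. Otherwise $N\subseteq W\cup\partial_{\cN_Q}W$, and $z$ coincides with $y$ on $N$. Hence $x',z\in\NE_\sigma(G)$. They agree outside $W$, so $x_w=x'_w=z_w=y_w$.
\end{proof}

\section{Completeness}

\begin{theorem}\label{complete}
Let $\phi$ be a formula over $\Gamma$ and let $k=k(\phi)$.
\begin{enumerate}
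\item[(a)] If $\nvdash_\sH\phi$, then $G\nvDash_\pu\phi$ for some game $G$ with at most $k+1$ strategies per player, and for some polymatrix game $G$ with at most $k+2$.
\item[(b)] If $\nvdash_\sH\phi$, then $G\nvDash_\mi\phi$ for some polymatrix game $G$.
\item[(c)] If $\nvdash_\sZ\phi$ and $\sigma\in\{\pu,\mi\}$, then $G\nvDash_\sigma\phi$ for some zero-sum polymatrix game $G$.
\item[(d)] If $\nvdash_\sP\phi$, then $G\nvDash_\pu\phi$ and $G\nvDash_\mi\phi$ for some network coordination game $G$.
\end{enumerate}
All these games are over $\Gamma$. In (b), (c), and (d), at most $3(k+1)(\Delta+1)$ strategies per player are needed.
\end{theorem}

\subsection{Witnesses}

As in~\cite{hnfull}, take a set $M$ of formulas that contains $\neg\phi$ and is maximal consistent in the relevant system, and put $A^*=\{v\mid A\rhd v\in M\}$. Call $W\subseteq V$ {\em open} if $(V\setminus W)\rhd w\notin M$ for each $w\in W$. A union of open sets is open. A {\em witness} for $A\rhd B$ is an open set that meets $B$ and misses $A$.

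\begin{lemma}\label{witness}
An atom has a witness if and only if it is not in $M$.
\end{lemma}
\begin{proof}
If $A\rhd B\in M$, $W$ misses $A$, and $w\in W\cap B$, then $(V\setminus W)\rhd w\in M$, so $W$ is not open. Suppose that $A\rhd B\notin M$. Since $A\rhd A^*\in M$, we have $B\not\subseteq A^*$, and $V\setminus A^*$ is open by Transitivity. It misses $A$ by Reflexivity.
\end{proof}

\begin{lemma}\label{component}
If $W$ is an $\cF$-component of an open set $U$ and $w\in W$, then $\partial_\cF W\rhd w\notin M$.
\end{lemma}
\begin{proof}
The set $U$ is a witness for this atom.
\end{proof}

List the atoms that occur positively in $\phi$ and are not in $M$ as $A_j\rhd B_j$, $1\le j\le n$, where $n\le k$. Choose a witness $W_j$ for each. For system $\sH$, Lemmas~\ref{boundary} and~\ref{component} show that the $\cN$-components of an open set are open. By passing to a component that meets $B_j$, we may take each $W_j$ to be $\cN$-connected. For $\sZ$, the Exchange axiom likewise lets us take each $W_j$ to be $\cO$-connected.

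A {\em difference set} of $\NE_\sigma(G)$ is a set $\{v\mid x_v\neq y_v\}$ with $x,y\in\NE_\sigma(G)$. These sets and their complements are a standard tool for functional dependencies~\cite{bdfs}.

\begin{lemma}\label{truth}
If every difference set of $\NE_\sigma(G)$ is open and each $W_j$ is a difference set, then $G\nvDash_\sigma\phi$.
\end{lemma}
\begin{proof}
An atom $A\rhd B$ is false exactly when some difference set meets $B$ and misses $A$. So the atoms $A_j\rhd B_j$ are false, and the atoms in $M$ are true by Lemma~\ref{witness}. By simultaneous induction on subformulas of $\phi$, each positively occurring subformula outside $M$ is false and each negatively occurring subformula in $M$ is true. In particular, $\phi$ is false.
\end{proof}

We say that $\NE_\sigma(G)$ {\em realizes} sets $W_1,\dots,W_n$ if each of them is a difference set and each difference set is a union of some of them. By Lemma~\ref{truth}, parts (a), (b), and (c) of Theorem~\ref{complete} follow from Lemmas~\ref{pure}, \ref{mixed}, and~\ref{zerosum} below. Throughout, $[\,\cdot\,]$ is 1 if the enclosed condition holds and 0 otherwise.

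\subsection{Pure Equilibria}

As in~\cite{hnfull}, each player checks that its neighbors agree. Instead of taking a product of games, we let each player take part in at most one set $W_j$ at a time.

\begin{lemma}\label{pure}
Any $\cN$-connected sets $W_1,\dots,W_n$ are realized by $\NE_\pu(G)$ for a game $G$ with at most $n+1$ strategies per player, and for a polymatrix game $G$ with at most $n+2$.
\end{lemma}
\begin{proof}
For each $v$ and $j$ with $W_j\cap\Adj(v)\ne\varnothing$, choose a vertex $r(v,j)$ in this set. Put
$$\ell_v(s)=\sum_{j}(\Delta+1)^j\sum_{w\in W_j\cap\Adj(v)}\big([s_w=j]-[s_{r(v,j)}=j]\big).$$
Each inner sum has absolute value at most $\Delta$, and its nonzero terms have the same sign. So the integer $\ell_v(s)$ is zero exactly when, for each $j$, all or none of the players in $W_j\cap\Adj(v)$ play $j$.

Player $v$ has the following strategies.
\begin{itemize}
\item Strategy 0, which pays 0.
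\item A strategy $j$ for each $W_j$ containing $v$. It pays minus the number of neighbors that either play an alarm, or lie in $W_j$ and do not play $j$.
\item An alarm, provided that $v\notin W_j$ for some $j$. It pays $|\ell_v(s)|-1/2$.
\end{itemize}
These are at most $n+1$ strategies. To obtain a polymatrix game, replace the alarm by two alarms paying $\ell_v(s)-1/2$ and $-\ell_v(s)-1/2$. The rest of the proof applies to both games.

Let $s$ be a pure equilibrium. No pay-off is negative, so if $u$ plays $j\ge1$, then no neighbor of $u$ plays an alarm and all its neighbors in $W_j$ play $j$. If $v$ played an alarm, then $\ell_v(s)\neq0$, so a neighbor of $v$ would play some $j\ge1$. Thus no alarm is played and all pay-offs are 0. Hence $\ell_v(s)=0$ for each $v$ that has an alarm.

Suppose that $u$ plays $j$ and $u,w\in W_j\cap\Adj^+(v)$. If $v\in W_j$, then $v$ plays $j$, and therefore so does $w$. If $v\notin W_j$, then $w$ plays $j$ because $\ell_v(s)=0$. By connectedness, $j$ is played by all of $W_j$ or by nobody. If two equilibria differ at a player, then that player plays some $j\ge1$ in just one of them, so they differ on all of $W_j$. Thus each difference set is a union of sets $W_j$.

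Finally, the all-zero profile is an equilibrium, and so is the profile with $j$ on $W_j$ and 0 elsewhere. In both, every player gets 0 and no strategy pays more. Their difference set is $W_j$.
\end{proof}

\subsection{Mixed Equilibria}

We first show that one mixed strategy can hold many independent decisions with no freedom left over.

\begin{definition}
A switch network consists of switches $1,\dots,N$. Switch $i$ has an owner in $V$, a keeper adjacent to the owner, and an affine function $f_i(q_1,\dots,q_N)$ that involves only switches owned by neighbors of its owner. A state $q\in[-1,1]^N$ is stable if $f_i(q)>0$ implies $q_i=1$ and $f_i(q)<0$ implies $q_i=-1$, for each $i$.
\end{definition}

\begin{lemma}\label{switch}
For each switch network there are a polymatrix game $G$ over $\Gamma$ and a bijection $q\mapsto x^q$ from the stable states onto $\NE_\mi(G)$ such that $x^q_v$ determines, and is determined by, the values $q_i$ for the switches owned by $v$ together with the values $|f_i(q)|$ for those kept by $v$. Each player has one strategy, plus two for each switch it owns and one for each switch it keeps.
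\end{lemma}
\begin{proof}
Every player has an idle strategy, which pays 0. The owner of switch $i$ has strategies $i^+$ and $i^-$, and its keeper has a strategy $i^\circ$. Write $x(\cdot)$ for their probabilities in a profile $x$. Let $\varepsilon=1/(2N+1)$, and choose $\delta>0$ with $\delta|f_i|\le\varepsilon$ on $[-1/\varepsilon,1/\varepsilon]^N$ for all $i$. Put
$$q_i(x)=\frac{x(i^+)-x(i^-)}{\varepsilon},\qquad h_i(x)=\delta f_i(q(x)).$$
Let the expected pay-offs be
$$\varepsilon\pm h_i(x)-x(i^\circ)\ \mbox{ for }i^\pm,\qquad x(i^+)+x(i^-)-\varepsilon\ \mbox{ for }i^\circ.$$
Each is affine in the distributions of the neighbors of the player concerned, so they define a polymatrix game over $\Gamma$. We claim that $x$ is an equilibrium exactly when, for each $i$ and with $h_i=h_i(x)$,
\begin{equation}\label{exact}
x(i^+)+x(i^-)=\varepsilon,\quad x(i^\circ)=\varepsilon+|h_i|,\quad x(i^-)=0\mbox{ if }h_i>0,\quad x(i^+)=0\mbox{ if }h_i<0.
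\end{equation}
If (\ref{exact}) holds, then no strategy pays more than 0 and each used strategy pays 0. So $x$ is an equilibrium.

Conversely, let $x$ be an equilibrium. Form a new game by replacing each function $h_i$ with the constant $h_i(x)$. The pay-off vectors at $x$ do not change, so $x$ is an equilibrium of the new game. The new game is skew: its matrix $\Lambda$ has $-1$ at $(i^\pm,i^\circ)$, $1$ at $(i^\circ,i^\pm)$, and 0 elsewhere. Choose a profile $e$ that satisfies (\ref{exact}) for these constants. This takes probability at most $2N\varepsilon<1$ from each player, and the rest goes to the idle strategy. As above, $e$ is an equilibrium of the new game.

By Lemma~\ref{skew}, each strategy used in $e$ is a best response to $x$. The idle strategies are among them, so they all pay 0 against $x$. For $i^\circ$, this gives the first equation in (\ref{exact}). Profile $e$ also uses a strategy $i^\pm$ with $\pm h_i=|h_i|$, which gives the second. If $h_i\neq0$, then the other of $i^+,i^-$ pays $-2|h_i|$ against $x$ and is not used in $x$. This proves the claim.

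By (\ref{exact}), the equilibria are exactly the profiles $x^q$ given by
$$x^q(i^\pm)=\varepsilon(1\pm q_i)/2,\qquad x^q(i^\circ)=\varepsilon+\delta|f_i(q)|$$
for stable states $q$. The lemma follows.
\end{proof}

\begin{lemma}\label{mixed}
Any $\cN$-connected sets $W_1,\dots,W_n$ are realized by $\NE_\mi(G)$ for a polymatrix game $G$ with at most $3n(\Delta+1)+1$ strategies per player.
\end{lemma}
\begin{proof}
Suppose first that no $W_j$ consists of an isolated vertex of $\Gamma$. We build a network for each $W=W_j$. Every $w\in W$ owns a main switch, also denoted by $w$.

If $W$ contains adjacent vertices, choose such a pair $r,\bar r$ as roots. Each keeps the switch of the other, and
$$f_r=1+q_{\bar r},\qquad f_{\bar r}=1+q_r.$$
If either value exceeds $-1$, then stability forces both to be 1. So these two switches are stable exactly when $q_r=q_{\bar r}\in\{-1,1\}$. If $W$ contains no adjacent vertices, choose a single root $r$, with $f_r=0$ and any neighbor as keeper. Then $q_r\in[-1,1]$ is arbitrary.

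Order the remaining vertices of $W$ after the roots so that each $w$ is $\cN$-linked to an earlier vertex $u$.
\begin{itemize}
\item If $u$ is adjacent to $w$, let $f_w=q_u$, with keeper $u$. When $q_u\neq0$, stability says that $q_w$ is the sign of $q_u$.
\item Otherwise, choose a common neighbor $b$. It keeps switch $w$ and owns a new switch $w'$, which is kept by $w$. Let
$$f_w=-q_{w'},\qquad f_{w'}=q_w-q_u/2.$$
If $q_{w'}>0$ in a stable state, then $q_w=-1$, so $f_{w'}<0$ and $q_{w'}=-1$, a contradiction. The case $q_{w'}<0$ is symmetric. Hence these two switches are stable exactly when $q_{w'}=0$ and $q_w=q_u/2$.
\end{itemize}

The stable states of this network are therefore parametrized by $p_j=q_r$, which takes at least two values. With two roots, each main switch is nonzero and has the sign of $p_j\in\{-1,1\}$. With one root, only the second kind of step occurs, and each main switch is a fixed positive multiple of $p_j$. In both cases each main switch determines $p_j$. On the other hand, in all stable states $q_i=0$ for each switch owned outside $W$, and $f_i(q)=0$ for each switch kept outside $W$.

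Apply Lemma~\ref{switch} to the disjoint union of the $n$ networks. The equilibria correspond to arbitrary choices of $p_1,\dots,p_n$. The strategy of $v$ determines, and is determined by, those $p_j$ for which $v\in W_j$. So the difference sets are exactly the unions of sets $W_j$. In each network a player owns at most $\Delta+1$ switches and keeps at most $\Delta+1$, which gives the bound.

Finally, if $W_j=\{v\}$ for an isolated vertex $v$, omit its network and give $v$ two strategies, both paying 0.
\end{proof}

\subsection{Zero-Sum Games}

\begin{lemma}\label{zerosum}
For each $\sigma\in\{\pu,\mi\}$, any $\cO$-connected sets $W_1,\dots,W_n$ are realized by $\NE_\sigma(G)$ for a zero-sum polymatrix game $G$ with at most $2n(\Delta+1)+1$ strategies per player.
\end{lemma}
\begin{proof}
For each $j$, choose a spanning tree $T_j$ of the $\cO$-links on $W_j$ and orient it arbitrarily. Edges of different trees are regarded as distinct. For each tree edge $t=(u,w)$, choose a common neighbor $b(t)$ of $u$ and $w$.

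The strategies of $v$ are vectors with a coordinate $\alpha_{v,j}$ for each $W_j$ containing $v$ and a coordinate $\beta_t$ for each $t$ with $b(t)=v$. The edges of one tree with $b(t)=v$ form a forest on $\Adj(v)$, so there are at most $n(\Delta+1)$ coordinates. If $\sigma=\pu$, let $S_v$ consist of the zero vector, the unit coordinate vectors, and their negatives. If $\sigma=\mi$, let it consist of the unit coordinate vectors and the negative of their sum. In both cases zero is interior to the convex hull of $S_v$. Also, the strategy of $v$ in a member of $\NE_\sigma(G)$ is determined by its mean: for $\sigma=\mi$ this holds because $S_v$ is affinely independent.

For each edge $t=(u,w)$ of $T_j$, player $u$ pays $\beta_t\alpha_{u,j}$ to $b(t)$, and $b(t)$ pays $\beta_t\alpha_{w,j}$ to $w$. This is a zero-sum polymatrix game over $\Gamma$. From now on, let $\alpha$ and $\beta$ denote means. The expected pay-off of $v$ is linear in its own mean. The coefficient of $\beta_t$ is $\alpha_{u,j}-\alpha_{w,j}$. The coefficient of $\alpha_{v,j}$ is the sum of $\beta_t$ over the edges of $T_j$ entering $v$, minus the sum over those leaving $v$.

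Let $e$ be the profile with all means zero, taken pure if $\sigma=\pu$. Every strategy is a best response to $e$. By Lemma~\ref{skew}, $x$ is an equilibrium exactly when each $e_v$ is a best response to $x$. Since zero is an interior point, this says that all the coefficients vanish. Those of the first kind vanish exactly when $\alpha_{v,j}$ is constant on each $W_j$. Those of the second kind vanish exactly when all $\beta_t$ are zero, as one sees by removing leaves. So each difference set is a union of sets $W_j$. To obtain $W_j$ itself, change $e$ by letting each $v\in W_j$ play the unit vector of the coordinate $\alpha_{v,j}$.
\end{proof}

\subsection{Potential Games}

It remains to prove part (d). Let $M$ be maximal consistent in $\sP$. Put $K=\varnothing^*$, $I=I(K)$, and $R=R(K)$. Then $\varnothing\rhd K\in M$, and open sets miss $K$. By Reset, every cluster and every one-element subset of $I$ is open.

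We choose the witnesses as follows. Take any witness $U$ for $A_j\rhd B_j$ and a vertex $w\in U\cap B_j$. If $w\in I$, let $W_j=\{w\}$. Otherwise $w$ lies in a cluster $Q_j$, and we let $W_j$ be the $\cN_{Q_j}$-component of $U$ containing $w$. In this case $W_j\subseteq Q_j\cup I$ by (\ref{scope}). For $v\in W_j\cap Q_j$, Lemma~\ref{component} and Cluster Contiguity give $(V\setminus W_j)\rhd v\notin M$. The same holds for $v\in W_j\cap I$, because $\{v\}$ is open. Thus $W_j$ is a witness in both cases.

In a potential game, an alarm cannot push the players back to an equilibrium of the same potential. Ours will push a whole cluster up to a new strategy $\top$.

\vspace{2mm}
\noindent{\bf Strategies.}
The {\em regular} strategies of $v$ are 0 and each $j$ with $v\in W_j$. Each player of $R$ also has the strategy $\top$. All other strategies are {\em alarms}. An alarm is named by a function of the neighbors' strategies. Each player of $R$ has the {\em null alarm}, whose function is 0. Each player $b$ with a neighbor in $R$ fixes one such neighbor $r$, and has the following alarms.
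\begin{enumerate}
\item[(A1)] For each $j$ such that $Q_j$ is the cluster of $r$ and $|W_j\cap\Adj(b)|\ge2$, order $W_j\cap\Adj(b)$ cyclically. For each $u$ with successor $w$, there is an alarm
$$[s_u=j]-[s_w=j]-2[s_r=\top].$$
\item[(A2)] If $b\in K$ and $|R\cap\Adj(b)|\ge2$, order $R\cap\Adj(b)$ cyclically. For each $u$ with successor $w$, there is an alarm
$$[s_u=\top]-2[s_w=\top].$$
\end{enumerate}
Each alarm $t$ is a sum $\sum_wt_w(s_w)$ over the neighbors, where $-2\le t_w\le1$ and $t_w$ vanishes at 0 and at all alarms. No player has more than $(n+1)(\Delta+1)+2$ strategies.

\vspace{2mm}
\noindent{\bf Pay-offs.}
Let $L=4\Delta+1$. The common pay-off on an edge $vw$ is the sum of the following terms:
\begin{itemize}
\item $t_w(s_w)$ if $v$ plays an alarm $t$, and $t'_v(s_v)$ if $w$ plays an alarm $t'$;
\item a {\em penalty} $-1$ if both play regular strategies and, for some $j$ with $v,w\in W_j$, exactly one of them plays $j$;
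\item 2 if both play alarms and at least one of them is in $R$;
\item if both are in $R$, then $L$ when one plays $\top$ and the other an alarm, and $2L$ when both play $\top$.
\end{itemize}
This defines a network coordination game $G$ over $\Gamma$.

\begin{lemma}\label{noalarm}
No alarm is used in an equilibrium of $G$. In each connected component of the subgraph induced on $R$, either only regular strategies are used or only $\top$ is used.
\end{lemma}
\begin{proof}
Let $v\in R$ change from a regular strategy to the null alarm. On an edge $vw$, it gains at least 0 if $w$ plays a regular strategy, at least 1 if $w$ plays an alarm, and $L$ if $w$ plays $\top$. Thus, in an equilibrium,
\begin{equation}\label{spread}
\mbox{if a neighbor of $v\in R$ uses an irregular strategy, then $v$ uses no regular one.}
\end{equation}
A component $C$ has at least two vertices. By (\ref{spread}), its players use either only regular strategies or only irregular ones.

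In the second case, let $v\in C$ change from an alarm to $\top$. On an edge within $C$, it gains at least $L-1$ against $\top$ and at least $L-4$ against an alarm. Its other edges lead to $K$. On these it gains 0 against strategy 0 and at least $-4$ against an alarm. At least one edge lies within $C$, so the total gain is at least $L-4\Delta>0$. Hence only $\top$ is used in $C$.

The players of $I$ have no alarms. Suppose that $b\in K$ uses one. By (\ref{spread}) and the previous paragraph, all its neighbors in $R$ play $\top$. Then each alarm of $b$ pays at most $-1$, whereas strategy 0 pays 0. This is a contradiction.
\end{proof}

\begin{lemma}\label{clusters}
Let $x\in\NE_\mi(G)$. In each cluster, either only regular strategies are used or only $\top$ is used. If the former holds for $Q_j$, then $x_v(j)$ is the same for all $v\in W_j$.
\end{lemma}
\begin{proof}
Consider a player that belongs to $K$, or belongs to $R$ and uses regular strategies. By Lemma~\ref{noalarm}, its pay-off is at most 0, and an alarm $t$ would pay it the expectation of $t$. So this expectation is at most 0. If the player is in $R$, then the null alarm would pay 0, so penalties on its edges have probability 0.

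Suppose that two vertices of $R$ lie in $\Adj^+(b)$. If $b\in R$, they are in the same connected component of $R$. Otherwise $b\in K$. If some but not all players of $R\cap\Adj(b)$ played $\top$, then an alarm (A2) would have value 1. In either case both vertices play $\top$ or neither does. This proves the first claim.

Let the players of $Q_j$ use regular strategies, and let $\Adj^+(b)\in\cN_{Q_j}$. Then $b\in K\cup Q_j$, and its chosen neighbor $r$ lies in $Q_j$. The alarms (A1) give $x_u(j)\le x_w(j)$ around the cyclic order, so $x_w(j)$ is constant on $W_j\cap\Adj(b)$. If $b\in W_j$ as well, then $x_b(j)=x_w(j)$ for each $w\in W_j\cap\Adj(b)$, since the penalty on $bw$ has probability 0. The second claim follows because $W_j$ is $\cN_{Q_j}$-connected.
\end{proof}

\begin{lemma}\label{potdiff}
For each $\sigma\in\{\pu,\mi\}$, every difference set of $\NE_\sigma(G)$ is open and each $W_j$ is a difference set.
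\end{lemma}
\begin{proof}
Let $D$ be the difference set of equilibria $x$ and $y$, and let $v\in D$. It suffices to find an open subset of $D$ containing $v$. By Lemma~\ref{noalarm}, $v\notin K$. If $v\in I$, take $\{v\}$. Otherwise $v$ lies in a cluster $Q$, and we use Lemma~\ref{clusters}. If one of $x,y$ uses $\top$ on $Q$, then the other does not, and $Q\subseteq D$. If both use regular strategies on $Q$, then $x_v(j)\ne y_v(j)$ for some $j\ge1$ with $v\in W_j$. Then $Q_j=Q$, and $W_j\subseteq D$.

Consider the all-zero profile and the profile with $j$ on $W_j$ and 0 elsewhere. In both, no penalty is incurred and every alarm function is 0. So every player gets 0 and no deviation pays more. These profiles are pure equilibria, with difference set $W_j$.
\end{proof}

Lemmas~\ref{truth} and~\ref{potdiff} give part (d), and Theorem~\ref{complete} is proved.

\subsection{Sharpness}

\begin{proposition}
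Let $\Gamma$ be connected, with at least $k\ge1$ vertices. There is a formula $\phi$ with $k(\phi)=k$ and $\nvdash_\sH\phi$ such that, whenever $G\nvDash_\pu\phi$, some player of $G$ has at least $k+1$ strategies.
\end{proposition}
\begin{proof}
Choose distinct vertices $a_1,\dots,a_k$ so that each $W_j=\{a_1,\dots,a_j\}$ is connected in $\Gamma$. Let $\phi$ be
$$\bigwedge_{j<k}(a_j\rhd a_{j+1})\ \to\ (\varnothing\rhd a_k)\vee\bigvee_{j<k}(a_{j+1}\rhd a_j).$$
It is false in the game that Lemma~\ref{pure} provides for these sets, so it is not provable. In any game with $G\nvDash_\pu\phi$, let $n_j$ be the number of strategies that $a_j$ plays in pure equilibria. Then $n_k\ge2$. For $j<k$, the strategy of $a_{j+1}$ is a non-injective function of that of $a_j$, so $n_j>n_{j+1}$. Hence $n_1\ge k+1$.
\end{proof}

\begin{proposition}
Systems $\sH$ and $\sZ$ have the same theorems exactly when every edge of $\Gamma$ lies in a triangle. Systems $\sH$ and $\sP$ have the same theorems exactly when $\Gamma$ is a disjoint union of complete graphs.
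\end{proposition}
\begin{proof}
If every edge lies in a triangle, then $\partial_\cO W=\partial_\cN W$, and Exchange is Lemma~\ref{boundary}. If an edge $ab$ lies in no triangle, then a game realizing the single set $\{a,b\}$ refutes Exchange for $W=\{b\}$.

If $\Gamma$ is a disjoint union of complete graphs, then each set $Q$ in axioms 6 and 7 is $C\setminus K$ for a component $C$. We have $\partial_\cN Q\subseteq K$ and, when $W$ meets $Q$, $\partial_{\cN_Q}W=\partial_\cN(W\cap C)$. So both axioms follow from Lemma~\ref{boundary}. Otherwise $\Gamma$ has an induced path $a-b-c$. A game realizing the single set $\{a,c\}$ refutes Reset for $K=V\setminus\{a,c\}$ and $Q=\{c\}$.
\end{proof}

\section{Conclusion}

For finite games over a finite undirected graph, allowing mixed strategies can change the dependencies of an individual game, but it does not change the laws common to all games. The same is true within the zero-sum polymatrix games and within the potential games, whose laws are given by $\sZ$ and $\sP$. We have shown the bound on the number of strategies to be optimal only for pure equilibria of unrestricted games. In particular, we do not know whether the factor $\Delta+1$ in the other bounds is necessary. Our countermodels also rely on exact ties between pay-offs, so they leave open the logic of mixed equilibria in generic games.

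\end{document}
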